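\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\tC}{\widetilde{C}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{An Elementary Proof of the Convexity and\\
Coding Theorems for the Quantum Information Bottleneck}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The information bottleneck (IB) function measures how far a source can be
compressed while a given amount of information about a second, correlated
source is kept. For finite-dimensional quantum sources, Datta, Hirche and
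Winter showed that this function is convex. They also showed that it
describes the rate region, found by Hsieh and Watanabe, of asymptotic
i.i.d.\ source coding with an entanglement-assisted helper. We give short,
self-contained proofs of both statements.

Convexity is reduced to one use of the chain rule; the idea there is still
the original one. The main simplification is in the coding theorem. Its
earlier proofs invoke the quantum reverse Shannon and fully quantum
Slepian-Wolf theorems. We invoke no coding or decoupling theorem, and use no
random unitaries. A single variance estimate for a matrix of independent
phases suffices, after which Uhlmann's theorem supplies both encoders and
the decoder.
\end{abstract}

\section{Introduction}
Let $X$ and $Y$ be correlated random variables on finite alphabets, and
suppose that $X$ is observed while $Y$ is the variable of interest. A summary
$W$ of the observation is useful if $I(Y;W)$ is large, and cheap if $I(X;W)$
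is small. Tishby \emph{et al.}~\cite{TPB} called this trade-off the
\emph{information bottleneck}. It is described by
\begin{equation}
  I_Y(r)=\max_{p(w|x):\ I(X;W)\le r} I(Y;W),\quad\text{for } r\ge0,
\end{equation}
a function whose concavity goes back to Witsenhausen and Wyner~\cite{WW}.

\subsection*{Operational meaning in the classical case}
Suppose that $Y^n$ is to be compressed with vanishing error, and that a
helper who sees $X^n$ may send $nr$ bits to the decoder. Wyner~\cite{Wyner}
and Ahlswede and K\"orner~\cite{AK} proved that the optimal compression rate
is $H(Y)-I_Y(r)$. This is known as the WAK problem. Our subject is the
quantum version of these two facts.

\section{The quantum IB function}
All systems below are finite-dimensional, and logarithms are to base $2$.
Subscripts denote marginals, $\psi$ stands for $\ket\psi\!\bra\psi$, and
$\pi_F$ is the maximally mixed state of $F$.

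Fix a state $\rho_{XY}$ with purification $\psi_{XYR}$, and let $X'$ be a
system purifying $X$. Its choice is immaterial, so we take $X'=YR$. Following
Grimsmo and Still~\cite{GS}, the quantum IB function and its dual are
\begin{align}
  R_q(a)&=\inf\{I(X';W): I(Y;W)\ge a\},\\
  I^q_Y(r)&=\sup\{I(Y;W): I(X';W)\le r\},
\end{align}
for $a,r\ge0$. Both optimizations run over all channels $\cN^{X\to W}$
applied to $\psi$, with $|W|$ finite but unrestricted, and
$\inf\emptyset=\infty$.

Salek \emph{et al.}~\cite{Salek} conjectured that $R_q$ is convex. Datta,
Hirche and Winter~\cite{DHW} proved this. They also identified $I^q_Y$ in the
rate region of a quantum WAK problem, solved earlier by Hsieh and
Watanabe~\cite{HW}, and gave a detailed proof of that result. These are
Theorems~\ref{thm:convex} and~\ref{thm:rate} below, numbered as in~\cite{DHW}.

We prove both in full. Apart from the standard properties of channels and of
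the von Neumann entropy, including strong subadditivity, we use only the law
of large numbers, Uhlmann's theorem and the Alicki-Fannes inequality.

\section{Convexity}
Let $\cK\subset\mathbb{R}^2$ be the set of pairs
$\bigl(I(X';W),I(Y;W)\bigr)$ obtained from channels $\cN^{X\to W}$.

\begin{theorem}[Datta/Hirche/Winter~\cite{DHW}]\label{thm:convex}
For every finite-dimensional $\rho_{XY}$, the set $\cK$ is convex. Hence $R_q$
is convex and $I^q_Y$ is concave on $[0,\infty)$.
\end{theorem}

\begin{proof}
Given channels $\cN_j^{X\to W_j}$, draw $J=j$ with probability $p_j$, apply
$\cN_J$, and append $J$ to the output $W$. For both $A=X'$ and $A=Y$ we have
$I(A;J)=0$, so
\[
  I(A;WJ)=I(A;W|J)=\sum\nolimits_j p_j\,I(A;W_j).
\]
Thus the objective and the constraint are both averaged. Now optimize over
the $\cN_j$.
\end{proof}

Appending the flag $J$ is the time-sharing idea of~\cite{DHW}, and we have
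only trimmed that argument. In particular, we do not start from optimal
channels; the IB optimum is now known not to be attained in general in finite
dimension~\cite{Wolff}.

Two consequences will be needed. First, $I^q_Y$ is continuous: for $r>0$ by
concavity, and at $r=0$ because $0\le I^q_Y(r)\le r$. Secondly, $I^q_Y$ is the
inverse of $R_q$, in the sense that $I^q_Y(r)=\sup\{a:R_q(a)\le r\}$. Here
``$\le$'' is immediate. For ``$\ge$'', note that $R_q$ is convex with
$R_q(0)=0$ and $R_q(a)\ge a$, so it increases strictly where it is finite.
Thus $R_q(a)\le r$ and $0\le a'<a$ imply $R_q(a')<r$, and hence
$I^q_Y(r)\ge a'$.

\section{Operational meaning}
\subsection*{The task: source coding with a quantum helper}
The source emits $\psi_{XYR}^{\otimes n}$. Bob holds $Y^n$ and has to convey
it to Charlie. The helper, Alice, holds $X^n$ and shares a pure state
$\Phi_{T_XT_C}$ with Charlie. Bob has no such resource. Alice and Bob apply
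encoding channels with Stinespring isometries
\[
  U_X:X^nT_X\to CE,\qquad U_Y:Y^n\to\tC F,
\]
and send $C$ and $\tC$ to Charlie. We abbreviate
\[
  B=CT_C,\qquad Z=R^nE.
\]
Let $\sigma_{BY^nZ}$ be the pure state after $U_X$, and
$\omega_{B\tC FZ}=U_Y\sigma U_Y^\dagger$ the pure state after both
isometries. Charlie applies a channel $\cD:B\tC\to BY^n$, which should
restore $\sigma$. The \emph{error} of the code is
\begin{equation}\label{eq:error}
  \epsilon=1-\bra\sigma(\cD\otimes\mathrm{id}_Z)(\omega_{B\tC Z})\ket\sigma .
\end{equation}
A pair $Q_X,Q_Y\ge0$ is \emph{achievable} if, for every $\delta>0$ and all
large $n$, some code $(\Phi,U_X,U_Y,\cD)$ satisfies
\begin{equation}\label{eq:ach}
  \tfrac1n\log|C|\le Q_X+\delta,\quad
  \tfrac1n\log|\tC|\le Q_Y+\delta,\quad \epsilon\le\delta .
\end{equation}

\begin{theorem}[Hsieh/Watanabe~\cite{HW}, in the form of~\cite{DHW}]
\label{thm:rate}
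For every finite-dimensional $\rho_{XY}$, the pair $(Q_X,Q_Y)$ is achievable
exactly when
\begin{equation}\label{eq:region}
  Q_Y\ge H(Y)-\tfrac12 I^q_Y(2Q_X).
\end{equation}
For achievability, $\Phi$ can be taken maximally entangled.
\end{theorem}

If $V$ is the environment of $\cN^{X\to W}$, then purity gives
\begin{equation}\label{eq:pure}
  I(Y;W)+I(Y;RV)=2H(Y).
\end{equation}
So the right side of \eqref{eq:region} is also the infimum of
$\frac12I(Y;RV)$ subject to $\frac12I(W;YR)\le Q_X$. This is the other form
given in~\cite{DHW}, where the direction of the constraint is misprinted.

The codes of~\cite{HW,DHW} combine the quantum reverse Shannon and fully
quantum Slepian-Wolf protocols~\cite{Devetak,ADHW}. The usual construction of
these protocols compresses to a typical subspace, applies a random unitary,
and appeals to a decoupling theorem. That theorem is proved by averaging over
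the unitary group or a $2$-design, as are its recent
refinements~\cite{BCY,SGG}. Convex splitting~\cite{ADJ} avoids such averages,
but it works with prior entanglement, which Bob does not have.

We keep the architecture of those codes and replace the whole of this
machinery by the next section. The appendix then derives
Theorem~\ref{thm:rate}.

\section{Decoupling by random phases}\label{sec:phases}
Uhlmann's theorem produces an isometry from any two pure states with nearly
equal marginals. It is therefore enough to exhibit \emph{vectors} with
suitable marginals, and the linear map that creates them need not be
physical. We take a map with independent entries.

\begin{lemma}\label{lem:phases}
Let $\rho_{AS}\ge0$. Let $G:A\to CF$ have entries
$\bra{k,i}G\ket x=g_{kix}/\sqrt{|C||F|}$, where the $g_{kix}$ are independent
and uniform on the unit circle. Then
\[
  \EE\,\bigl\|\tr_C G\rho G^\dagger-\pi_F\otimes\rho_S\bigr\|_1^2
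  \le\frac{|F|}{|C|}\,\rank(\rho_S)\,\tr\rho^2 .
\]
\end{lemma}

\begin{proof}
Writing $\rho=\sum_{x,y}\ket x\!\bra y\otimes\rho^{xy}$, we have
\[
  \tr_C G\rho G^\dagger=\frac1{|C||F|}\sum_{k,i,j,x,y}
  g_{kix}\overline{g_{kjy}}\;\ket i\!\bra j\otimes\rho^{xy}.
\]
The terms with $(i,x)=(j,y)$ add up to $\pi_F\otimes\rho_S$. Let $\Delta$ be
the sum of the others. Their coefficients $g_{kix}\overline{g_{kjy}}$ are
orthonormal random variables, so
\[
  \EE\|\Delta\|_2^2\le\frac{|C||F|^2}{|C|^2|F|^2}\sum_{x,y}\|\rho^{xy}\|_2^2
  =\frac{\tr\rho^2}{|C|}.
\]
Since $\Delta$ is supported on $F\otimes\operatorname{supp}\rho_S$,
Cauchy-Schwarz gives $\|\Delta\|_1^2\le|F|\rank(\rho_S)\|\Delta\|_2^2$.
\end{proof}

For operators depending on $n$, write $\alpha\approx\beta$ if
$\|\alpha-\beta\|_1\to0$ as $n\to\infty$. This relation is transitive and is
preserved by channels. The next lemma splits a system $A^n$ into a message $C$
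and a remainder $F$ that is nearly independent of $S^n$.

\begin{lemma}\label{lem:split}
Let $\varphi_{ALS}$ be a pure state, $\phi=\varphi^{\otimes n}$ and
$\delta>0$. There are pure states $\theta$ on $CFL^nS^n$, with
$|C|=\lceil2^{n(I(A;S)_\varphi/2+3\delta)}\rceil$, such that
\[
  \text{\rm(a)}\ \ \theta_{L^nS^n}\approx\phi_{L^nS^n},\qquad
  \text{\rm(b)}\ \ \theta_{FS^n}\approx\pi_F\otimes\phi_{S^n}.
\]
\end{lemma}

\begin{proof}
All entropies refer to $\varphi$. Put $|F|=\lceil2^{nI(A;L)/2}\rceil$. By
purity,
\[
  |C||F|\ge2^{n(H(A)+3\delta)},\quad
  \frac{|F|}{|C|}\le2\cdot2^{n(H(L)-H(S)-3\delta)}.
\]
For $M=A,L,S$, let $\Pi_M$ be the spectral projector of $\phi_{M^n}$ for the
interval $[2^{-n(H(M)+\delta)},2^{-n(H(M)-\delta)}]$. It has rank at most
$2^{n(H(M)+\delta)}$, and $\tr\Pi_M\phi_{M^n}\to1$ by the law of large
numbers. Hence $\ket\xi=(\Pi_A\otimes\Pi_L\otimes\Pi_S)\ket\phi$ satisfies
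$\xi\approx\phi$ and
\begin{align*}
  \rank\xi_{L^nS^n}=\rank\xi_{A^n}&\le2^{n(H(A)+\delta)},\\
  \rank\xi_{S^n}&\le2^{n(H(S)+\delta)},\\
  \tr\xi_{A^nS^n}^2=\tr\xi_{L^n}^2&\le2^{-n(H(L)-\delta)},
\end{align*}
the last because $\xi_{L^n}\le\Pi_L\phi_{L^n}\Pi_L$.

Let $\ket\theta=G\ket\xi$, with $G:A^n\to CF$ as in Lemma~\ref{lem:phases}.
We apply that lemma twice to the same $G$. First take $\rho=\xi$, with $CF$
in the role of $C$, a trivial system in the role of $F$, and $L^nS^n$ in the
role of $S$. Then take $\rho=\xi_{A^nS^n}$, with $C$ and $F$ in their own
roles. The bounds above give, respectively,
\begin{align*}
  \EE\,\|\theta_{L^nS^n}-\xi_{L^nS^n}\|_1^2&\le2^{-2n\delta},\\
  \EE\,\|\theta_{FS^n}-\pi_F\otimes\xi_{S^n}\|_1^2&\le2\cdot2^{-n\delta}.
\end{align*}
Choose $G$ so that the sum of the two squared norms is at most its mean. Then
(a) and (b) hold. By (a), $\tr\theta\to1$, so they still hold after $\theta$
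is normalized.
\end{proof}

The ingredients have precedents. Random phases and Gaussian vectors were used
for quantum channel codes by Horodecki, Lloyd and Winter~\cite{HLW} and by
Hayden, Shor and Winter~\cite{HSW}. Dupuis~\cite{Dupuis} and
Sharma~\cite{Sharma} turn a non-isometric map, built from a Haar unitary,
into an encoder by means of a second decoupling condition and Uhlmann's
theorem. The three projectors and the passage to the $2$-norm are as
in~\cite{ADHW}, whose results also imply the conclusion of
Lemma~\ref{lem:split}. What we add is the proof: once Uhlmann's theorem is
left to produce the isometry, the Haar unitary can be dropped, and the
decoupling estimate becomes a sum of orthogonal terms.

\section{Conclusions}
We have proved the convexity of the quantum IB function and its coding
theorem for finite-dimensional sources. The only random coding calculation
needed is Lemma~\ref{lem:phases}, which serves the helper and the sender
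alike. The argument shows that good codes exist, but does not make them
efficient. It also leaves open the question raised in~\cite{DHW} of whether
the helper can do without entanglement.

\appendix[Proof of Theorem 2]
We recall two textbook facts.

\smallskip\noindent
(I) \emph{Uhlmann's theorem~\cite{Uhlmann}:} Let $\alpha_{AS}$ and
$\beta_{A'S}$ be pure states with $|A|\le|A'|$. Then some isometry $U:A\to A'$
satisfies
\[
  \|U\alpha U^\dagger-\beta\|_1\le2\sqrt{\|\alpha_S-\beta_S\|_1}.
\]
In each use below, $A'$ has a factor that is discarded, namely $E$, $F$ or
$F'$. We ensure $|A|\le|A'|$ by padding that factor with unused dimensions.
States already defined on it, including $\pi_F$, are extended by zero.

\smallskip\noindent
(II) \emph{Alicki-Fannes inequality~\cite{AF,Winter}:} For any states
$\alpha_{FZ}$ and $\beta_{FZ}$,
\[
  |H(F|Z)_\alpha-H(F|Z)_\beta|\le\|\alpha-\beta\|_1\log|F|+2 .
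\]

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{(Achievability):} Fix $\delta>0$ and a channel $\cN^{X\to W}$ with
$I(W;YR)\le2Q_X$. Its Stinespring isometry turns $\psi$ into a pure state
$\varphi_{WVYR}$. Put $\phi=\varphi^{\otimes n}$. Each party's map comes from
one use of (I).

\emph{Alice.} Apply Lemma~\ref{lem:split} with $(A,L,S)=(W,V,YR)$, calling
the two pieces $C$ and $T_C$. By (b), the resulting state satisfies
\[
  \theta_{T_CY^nR^n}\approx\pi_{T_C}\otimes\psi_{YR}^{\otimes n}.
\]
For maximally entangled $\Phi$, the right side is the marginal of the initial
state $\psi^{\otimes n}\otimes\Phi$ on the systems that Alice does not hold.
So (I) gives $U_X:X^nT_X\to CE$, with $E=V^n$, such that
$\sigma\approx\theta$. By (a),
\begin{equation}\label{eq:alice}
  \sigma_{Y^nZ}\approx\phi_{Y^nZ}.
\end{equation}

\emph{Bob.} Apply Lemma~\ref{lem:split} with $(A,L,S)=(Y,W,RV)$, calling the
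pieces $\tC$ and $F$ and the state $\theta'$. By (a) and (I), there is an
isometry $U_Y:Y^n\to\tC F$ with $U_Y\phi U_Y^\dagger\approx\theta'$. Then
\eqref{eq:alice} and (b) give
\begin{equation}\label{eq:bob}
  \omega_{FZ}\approx\theta'_{FZ}\approx\pi_F\otimes\phi_Z
  \approx\pi_F\otimes\sigma_Z .
\end{equation}

\emph{Charlie.} Let $\Phi'_{FF'}$ purify $\pi_F$. The two ends of
\eqref{eq:bob} are marginals of the pure states $\omega$ and
$\sigma\otimes\Phi'$. By (I), some isometry $U:B\tC\to BY^nF'$ satisfies
$U\omega U^\dagger\approx\sigma\otimes\Phi'$. Charlie applies $U$ and
discards $F'$, so $\epsilon\to0$.

The rates of this code tend to $\frac12I(W;YR)+3\delta\le Q_X+3\delta$ and, by
\eqref{eq:pure}, to $H(Y)-\frac12I(Y;W)+3\delta$. Since $\delta$ is arbitrary
and $I(Y;W)$ can be taken arbitrarily close to $I^q_Y(2Q_X)$, every pair
satisfying \eqref{eq:region} is achievable.

\medskip
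\emph{(Converse):} We combine the chain rule argument of~\cite{HW} with the
estimate on Bob's environment from~\cite{DHW}. Both messages are bounded by
the inequality
\begin{equation}\label{eq:dim}
  I(CF;S)\le I(F;S)+2\log|C|,
\end{equation}
which holds for any three systems, as $I(C;S|F)=H(C|F)-H(C|FS)$.

Take any code with error $\epsilon<1$. Since $T_C$ is independent of
$X'^n$, \eqref{eq:dim} gives $I(X'^n;B)_\sigma\le2\log|C|$. Put
$W_i=BX'_1\cdots X'_{i-1}$. The copies of the source are independent, so the
chain rule and data processing give, in the state $\sigma$,
\begin{align*}
  I(X'^n;B)&=\sum\nolimits_iI(X'_i;W_i),\\
  I(Y^n;B)&=\sum\nolimits_iI(Y_i;BY^{i-1})\le\sum\nolimits_iI(Y_i;W_i).
\end{align*}
Each $W_i$ is the output of a channel on $X_i$: prepare $\Phi$ and the other
$n-1$ copies of $\psi$, apply $U_X$, and keep $W_i$. By
Theorem~\ref{thm:convex}, the average of the $n$ corresponding points of
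$\cK$ lies in $\cK$. Therefore
\begin{equation}\label{eq:helper}
  I(Y^n;B)_\sigma\le n\,I^q_Y\bigl(\tfrac2n\log|C|\bigr).
\end{equation}

Next, dilate $\cD$ with an environment $F'$, and let $\Omega$ be the final
pure state. By \eqref{eq:error}, the partial inner product
$\langle\sigma|\Omega\rangle$ equals $\sqrt{1-\epsilon}\,\ket\eta$ for a unit
vector $\ket\eta$ on $FF'$. Hence
$\|\Omega-\sigma\otimes\eta\|_1=2\sqrt\epsilon$. As $\Omega_{FZ}=\omega_{FZ}$
and $\sigma_Z=\omega_Z$, it follows that
$\|\omega_{FZ}-\eta_F\otimes\omega_Z\|_1$ and $\|\omega_F-\eta_F\|_1$ are both
at most $2\sqrt\epsilon$. Applying (II) to $\omega_{FZ}$ and
$\omega_F\otimes\omega_Z$ gives
\begin{equation}\label{eq:env}
  I(F;Z)_\omega\le4\sqrt\epsilon\log|F|+2 .
\end{equation}

Finally, $\sigma$ is pure and $U_Y$ is an isometry, so
\eqref{eq:dim}--\eqref{eq:env} yield
\begin{align*}
  2nH(Y)&=I(Y^n;B)_\sigma+I(\tC F;Z)_\omega\\
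  &\le n\,I^q_Y\bigl(\tfrac2n\log|C|\bigr)+2\log|\tC|\\
  &\qquad+4\sqrt\epsilon\log|F|+2 .
\end{align*}
The error does not depend on how Bob's channel is dilated, so we may assume
$|F|\le|Y|^n|\tC|$. Insert \eqref{eq:ach}, divide by $n$, and let $n\to\infty$
and then $\delta\to0$. Since $I^q_Y$ is nondecreasing and continuous,
\eqref{eq:region} follows.
\end{proof}

\begin{remark}
The converse holds for every finite-dimensional pure state $\Phi$, with no
bound on its size. It does not use the additivity of the rate region proved
in~\cite{DHW}. By purity, only the outputs $W_i$ have to be tracked, and not
their environments.
\end{remark}

\end{document}
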